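# Overlap Determines the Size of Nontransitive Paradoxes from Omitted Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider one study for each pair of $n$ outcome labels. Each study sees only its two labels and reports a backdoor-adjusted treatment effect. If all studies share a covariate distribution, their effects are known to be the margins of a ranked-choice election. We ask which networks of effects arise when each study adjusts for the distribution that it actually sees. Under positivity alone there is a sharp threshold: every network of effects below $1/2$ occurs, while effects above $1/2$ never form a cycle. When the propensity scores within each study lie in $[1/k,1-1/k]$, we prove that the possible networks are, up to absolute constant factors, the margins of elections in which each voter sorts the candidates into $k$ slates. This gives tight rates for the strength of the paradox and for the gap between these networks and the linear ordering polytope.

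## 1. Introduction

Studies of one population can disagree even when none of them has made an arithmetic mistake. To decide whether a disagreement is suspicious, we need to know how much of it the study designs can create on their own.

**Omitted Label Contexts.** Mazaheri, Jain, Cook and Bruck (2023) consider studies that enroll only subjects whose outcome $Y$ is one of two labels. Each study estimates the effect of a treatment $T$ by adjusting for a covariate $X$ (Pearl, 2009). The reported effects can form a cycle, as in Condorcet's paradox. Building on Mazaheri, Jain and Bruck (2021), they explain this by showing that aggregations of "soft rankings" fill the linear ordering polytope (see also Block and Marschak, 1960). They propose using the polytope's inequalities to detect inconsistent studies and to bound missing ones.

The link between treatment effects and the polytope is their Observation 1. It assumes that $\Pr(X\mid Y\in\{i,j\})$ is one distribution $p$ for all pairs of labels. The numbers $\Pr(x,Y=i)-p(x)\Pr(Y=i)$ then sum to zero in pairs, so with three or more labels they all vanish. The assumption therefore says that $X$ is independent of $Y$. Covariates are usually chosen because they predict the outcome, so we ask what replaces the polytope when the assumption is dropped.

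**Overlap.** The answer depends on a quantity that every study can check for itself: how far its propensity scores stay from $0$ and $1$. This "strict overlap" is usually imposed to control the variance of estimators, and it is known to limit covariate imbalance between arms (D'Amour et al., 2021). We find that it also determines how strongly different studies can contradict one another, even with infinite data.

### 1.1 Summary

**Contributions.** We first describe the possible networks under positivity alone, exactly up to their boundary (Theorem 1). The constraints are the bounds of Manski (1990), one for each study. The new point is that studies sharing one population obey no further joint constraint.

Our main result is Theorem 3. Let $\mathcal E_k$ be the set of networks with overlap $1/k$, and let $\mathcal S_k$ be the polytope of aggregated "$k$-slate ballots." For any number of labels and every $k\ge4$,
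$$\tfrac1{15}\,\mathcal S_k\subseteq\mathcal E_k\subseteq40\,\mathcal S_k .$$
Three tight rates follow for $4\le k\le n$ (Theorem 9).

- Every tournament can be reported with effects of size $\Theta(\sqrt{k/n})$, and no larger order is possible. For ranked ballots the answer is $\Theta(1/\sqrt n)$ (Alon, 2002).
- The linear ordering polytope must be enlarged by a factor $\Theta(\sqrt k)$ to contain $\mathcal E_k$.
- It must be scaled by $\Theta(\log k/\log n)$ to fit inside $\mathcal E_k$.

A slate ballot is an antisymmetrized one-way communication protocol with $k$ messages. Connections between discarded observations and communication are known for the detection loophole in Bell experiments (Massar, 2002; Laplante, Lerays and Roland, 2012). We know of no earlier connection of this kind for covariate adjustment.

**Outline.** Section 2 gives a randomized trial whose conclusions no ranked-choice election can reproduce. Section 3 treats networks without an overlap bound, and Section 4 treats networks with one. Section 5 discusses the consequences. The appendices prove a rounding lemma and the three rates.

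**Notation.** The labels are $[n]=\{1,\dots,n\}$, with $n\ge2$. Treatment is binary, and $X$ has finitely many values, called strata.

- A *network* is a skew-symmetric $n\times n$ matrix. $\mathcal C$ is the set of networks with entries in $[-1,1]$.
- A ranking gives the network whose $(i,j)$ entry is $1$ if $i$ precedes $j$. The convex hull $\mathcal L$ of these networks is the linear ordering polytope, written in terms of margins.
- $\langle Z,G\rangle=\sum_{i,j}Z_{ij}G_{ij}$, and $\circ$ denotes the entrywise product.
- $\gamma_2(G)$ is the least value of $\max_i\|u_i\|\max_j\|v_j\|$ over representations $G_{ij}=\langle u_i,v_j\rangle$ in a Hilbert space. It is a norm, and $\gamma_2(G\circ G')\le\gamma_2(G)\gamma_2(G')$.
- We use Grothendieck's inequality in the following form (Krivine, 1979). There is a constant $K_G<1.783$ such that, if $\gamma_2(G)\le1$, then $G/K_G$ is a convex combination of matrices $\sigma\rho^\top$ with $\sigma,\rho\in\{\pm1\}^n$.

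## 2. A Cycle Stronger than Condorcet's

When all studies share a covariate distribution, their network of effects is half the difference of two points of $\mathcal L$ (Mazaheri et al., 2023). Since $\mathcal L$ is convex and symmetric, the network lies in $\mathcal L$. In particular, the effects around a triangle sum to at most $1$. Table 1 shows what can happen otherwise.

| $X$ | $T$ | $Y=1$ | $Y=2$ | $Y=3$ |
|---|---|---|---|---|
| 1 | 1 | 9 | 1 | 0 |
| 1 | 0 | 1 | 9 | 0 |
| 2 | 1 | 0 | 9 | 1 |
| 2 | 0 | 0 | 1 | 9 |
| 3 | 1 | 1 | 0 | 9 |
| 3 | 0 | 9 | 0 | 1 |

*Table 1: Counts from a balanced trial. Each label occurs ten times in each arm.*

The study of labels $\{1,2\}$ gives the strata weights $\frac12,\frac14,\frac14$. Within them, it finds effects of $0.8,0,0$ on label $1$, so it reports $0.4$. By symmetry, so do the studies of $\{2,3\}$ and $\{3,1\}$. The sum is $1.2$. A test based on the polytope would reject these three studies, although they come from the same trial.

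For the general setting, a *table* consists of numbers $a_{xi},b_{xi}\ge0$ proportional to $\Pr(x,T=1,Y=i)$ and $\Pr(x,T=0,Y=i)$. Its totals are
$$\bar a_i=\sum_xa_{xi},\qquad \bar b_i=\sum_xb_{xi},\qquad \pi_i=\bar a_i+\bar b_i>0 .$$
Given a stratum $x$ and labels $i\ne j$, write $A=a_{xi}+a_{xj}$ and $B=b_{xi}+b_{xj}$. We always assume *positivity*, meaning that $A$ and $B$ are both positive or both zero. The backdoor adjustment in the context $\{i,j\}$ reports
$$\tau_{ij}=\frac{1}{\pi_i+\pi_j}\sum_xf_x(i,j),\tag{1}$$
where $f_x(i,j)=0$ if $A=B=0$, and otherwise
$$f_x(i,j)=(A+B)\Big(\frac{a_{xi}}A-\frac{b_{xi}}B\Big)=(a_{xi}b_{xj}-a_{xj}b_{xi})\Big(\frac1A+\frac1B\Big).\tag{2}$$
With $\tau_{ii}=0$, we call $\tau$ the network of the table.

**Observation 1.** Suppose several tables have the same $\pi$. Scale them by weights that sum to one and stack their strata. The resulting network is the corresponding convex combination of their networks, because $f_x$ is homogeneous of degree one.

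## 3. Networks without Overlap

Each label belongs to $n-1$ studies, so one might expect many constraints linking their conclusions. In fact, the totals are the only link.

**Theorem 1.** *The network of any table satisfies*
$$\tau_{ij}\le\frac{\bar a_i+\bar b_j}{\pi_i+\pi_j}\qquad\text{for all }i\ne j.\tag{3}$$
*Conversely, fix positive totals $\bar a,\bar b$. Every network that satisfies all the inequalities (3) strictly comes from a table with these totals.*

*Proof.* Expanding (2) gives
$$a_{xi}+b_{xj}-f_x(i,j)=\frac{Ba_{xj}}A+\frac{Ab_{xi}}B\ge0 .$$
Summing over strata proves (3).

For fixed totals, (3) confines each $\tau_{ij}$ to an interval of length one. The vertices of this box correspond to tournaments, with $i\to j$ when (3) is an equality. By Observation 1, the attainable networks form a convex subset of the box. A convex set contains the interior of its closure, so it suffices to approach every vertex.

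Fix a tournament and a small $\varepsilon>0$. For each label $l$, make two strata with the following pairs $(a,b)$.

| | label $l$ | $j$ with $l\to j$ | $j$ with $j\to l$ |
|---|---|---|---|
| first stratum | $(\alpha_l,\varepsilon^2)$ | $(\varepsilon,\varepsilon)$ | $(\varepsilon,\varepsilon^3)$ |
| second stratum | $(\varepsilon^2,\beta_l)$ | $(\varepsilon^3,\varepsilon)$ | $(\varepsilon,\varepsilon)$ |

Choose $\alpha_l=\bar a_l-O(\varepsilon)$ and $\beta_l=\bar b_l-O(\varepsilon)$ so that the totals are exact, and let $\varepsilon\to0$. In the first stratum, $f_x(l,j)\to\bar a_l\mathbf 1[l\to j]$. In the second, $f_x(j,l)\to\bar b_l\mathbf 1[j\to l]$. In both, $f_x$ tends to zero on pairs that avoid $l$. Hence $\sum_xf_x(i,j)\to\bar a_i+\bar b_j$ whenever $i\to j$. ∎

**Corollary 2.** *Every network with all $|\tau_{ij}|<1/2$ comes from a table. No table has a directed cycle on which every $\tau_{ij}>1/2$.*

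*Proof.* For the first claim, take all $\bar a_i=\bar b_i=1$. For the second, multiply (3) by $\pi_i+\pi_j$ and sum around the cycle. This gives $\sum(\pi_i+\pi_j)\tau_{ij}\le\frac12\sum(\pi_i+\pi_j)$. ∎

Thus effects below fifty percentage points are always mutually consistent. The construction, however, uses strata in which almost everyone is treated or almost no one is. We now rule these out.

## 4. Networks with Overlap

### 4.1 Aggregations of Slate Ballots

**Definition (Overlap).** A table has *overlap $1/k$* if $A\le(k-1)B$ and $B\le(k-1)A$ for every stratum and every pair $i\ne j$. Equivalently,
$$\tfrac1k\le\Pr(T=1\mid x,\ Y\in\{i,j\})\le1-\tfrac1k$$
whenever this probability is defined. $\mathcal E_k$ is the set of networks of such tables.

The number of strata is unrestricted, and the labels may have arbitrarily different frequencies.

**Definition (Slate Ballot).** A *$k$-slate ballot* assigns each label $i$ to a slate $\varphi(i)\in[k]$, and gives each slate $c$ a set $E_c\subseteq[n]$ of labels that it endorses. A label scores a point against an opponent when the opponent's slate endorses it. The network of the ballot is
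$$S_{ij}=\mathbf 1[i\in E_{\varphi(j)}]-\mathbf 1[j\in E_{\varphi(i)}].$$
$\mathcal S_k$ is the convex hull of these networks.

With one slate this is approval voting, which is transitive. With $k\ge n$ slates a voter can submit any tournament, so $\mathcal S_k=\mathcal C$. Between these extremes, the number of slates plays the role of inverse overlap.

**Theorem 3.** *For all integers $n\ge2$ and $k\ge4$, we have $\frac1{15}\mathcal S_k\subseteq\mathcal E_k\subseteq40\,\mathcal S_k$.*

We will need a matrix description of $\mathcal S_k$. Let $\mathcal M_k$ be the convex hull of the matrices in $[-1,1]^{n\times n}$ with at most $k$ distinct rows. It is also the convex hull of the sign matrices $G_{ij}=1-2\cdot\mathbf 1[j\in E_{\varphi(i)}]$. Therefore
$$\mathcal S_k=\{(G-G^\top)/2:\ G\in\mathcal M_k\}.\tag{4}$$
In particular, every network in $\mathcal M_k$ lies in $\mathcal S_k$. The next two subsections prove the two inclusions of Theorem 3.

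### 4.2 Studies can Emulate Ballots

The first inclusion is an explicit construction.

**Lemma 4.** $\frac1{15}\mathcal S_k\subseteq\mathcal E_k$.

*Proof.* Take a $k$-slate ballot with network $S$. Split each slate $c$ into its members inside $E_c$ and its members outside $E_c$, and let both parts endorse $E_c$. This does not change $S$. There are now $2k$ slates, some possibly empty, and $S_{ij}=0$ whenever $i$ and $j$ share a slate. For each slate $c$, make two strata with the following pairs $(a,b)$.

| | member of $c$ | nonmember outside $E_c$ | nonmember in $E_c$ |
|---|---|---|---|
| first stratum | $(k-1,1)$ | $(1,1)$ | $(0,0)$ |
| second stratum | $(1,k-1)$ | $(0,0)$ | $(1,1)$ |

Every entry satisfies $a\le(k-1)b$ and $b\le(k-1)a$, so the table has overlap $1/k$. Every label has $\bar a_i=\bar b_i=k+(2k-1)$, so $\pi_i=6k-2$.

By (2), these two strata contribute nothing to a pair of members or a pair of nonmembers. For a member $i$ and a nonmember $j$, their total contribution to $\sum_xf_x(i,j)$ is
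$$(k-2)\Big(\frac1k+\frac12\Big)\big(1-2\cdot\mathbf 1[j\in E_c]\big).$$
Adding the contributions from the slates of $i$ and of $j$ gives
$$\tau_{ij}=\frac{k^2-4}{4k(3k-1)}\,S_{ij}.$$
This also holds when $i$ and $j$ share a slate, since both sides vanish. The coefficient is at least $1/15$, because $3k^2+4k-60\ge0$ for $k\ge4$. The totals do not depend on the ballot, so Observation 1 extends the identity to all of $\mathcal S_k$. Finally, $\mathcal S_k$ is convex and contains $0$. ∎

All of these networks can arise from a randomized trial in which every true average effect is zero. To see this, add one more label that every study omits, and choose its counts to equalize the arms in each stratum. Then $T$ is a fair coin independent of $X$. Since $\bar a_i=\bar b_i$, both arms have the same label distribution.

### 4.3 Ballots can Emulate Studies

The second inclusion must handle every table. The difficulty is that the denominators $A$, $B$ and $\pi_i+\pi_j$ each depend on both labels.

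**Lemma 5.** $\mathcal E_k\subseteq40\,\mathcal S_k$.

We proceed in two steps. Lemma 6 separates the two labels, so that one supplies a probability distribution and the other a bounded function. Lemma 7 rounds such a representation to matrices with few distinct rows.

**Lemma 6.** *Suppose a table has positive entries and overlap $1/k$, where $k\ge4$. Then there are a finite measure space $(\Omega,\mu)$ and measurable functions $u_i:\Omega\to[0,1]$ and $v_j:\Omega\to[-1,1]$ with*
$$\int u_i\,d\mu=1,\qquad\int v_j^2\,d\mu\le k-1,$$
*such that $\tau=G-G^\top$, where $G_{ij}=\int u_iv_j\,d\mu$.*

*Proof.* Let $\Omega$ consist of the tuples $(t,x,r,s)$ with $t\in\{0,1\}$, $x$ a stratum, and $r,s>0$. Integrals with no measure indicated use counting measure in $(t,x)$ and Lebesgue measure in $(r,s)$. Define
$$
\begin{aligned}
p_i(1,x,r,s)&=a_{xi}b_{xi}\,e^{-a_{xi}s-\pi_ir},&\qquad v_j(1,x,r,s)&=-(1-e^{-a_{xj}s})\,e^{-\pi_jr},\\
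p_i(0,x,r,s)&=a_{xi}b_{xi}\,e^{-b_{xi}s-\pi_ir},& v_j(0,x,r,s)&=(1-e^{-b_{xj}s})\,e^{-\pi_jr}.
\end{aligned}
$$
Direct integration gives $\int p_i=(\bar b_i+\bar a_i)/\pi_i=1$ and
$$G_{ij}:=\int p_iv_j=\frac1{\pi_i+\pi_j}\sum_x\Big(\frac{a_{xi}b_{xj}}{b_{xi}+b_{xj}}-\frac{b_{xi}a_{xj}}{a_{xi}+a_{xj}}\Big).$$
By (1) and (2), $\tau=G-G^\top$. Let $\mu$ have density $p=\max_ip_i$, and put $u_i=p_i/p$. Then $\mu(\Omega)\le n$, and it only remains to bound $\int v_j^2\,p$.

Write $\kappa=k-1$. Fix $t=1$ and a stratum $x$. Call a label $l$ *exceptional* if $b_{xl}>\kappa a_{xl}$. There is at most one such label, since two would violate overlap. Every other label satisfies
$$p_i\le\kappa a_{xi}^2e^{-a_{xi}s}\le\frac{4\kappa}{e^2s^2}.$$
This bound does not depend on $i$, which is what removes the dependence on $n$. Thus $p\le4\kappa/(e^2s^2)+p_l$, where the last term is absent if no label is exceptional.

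For the first term, the identity $\int_0^\infty(1-e^{-as})^2s^{-2}\,ds=2a\ln2$ gives
$$\iint\frac{4\kappa}{e^2s^2}\,v_j^2\,dr\,ds=\frac{4\ln2}{e^2}\cdot\frac{\kappa a_{xj}}{\pi_j}.$$
For the second, $(1-e^{-a_{xj}s})^2\le1-e^{-a_{xj}s}$ gives
$$\iint p_l\,v_j^2\,dr\,ds\le\frac{b_{xl}\,a_{xj}}{(a_{xl}+a_{xj})(\pi_l+2\pi_j)}.$$
If $j\ne l$, overlap gives $b_{xl}\le\kappa(a_{xl}+a_{xj})$, so the right side is at most $\kappa a_{xj}/(2\pi_j)$. If $j=l$, it equals $b_{xj}/(6\pi_j)$.

The same estimates hold for $t=0$ with $a$ and $b$ exchanged. Summing over $t$ and $x$ gives
$$\int v_j^2\,d\mu\le\Big(\frac{4\ln2}{e^2}+\frac12\Big)\kappa+\frac16\le0.88\,\kappa+\frac16\le\kappa,$$
since $\kappa\ge3$. ∎

The second step makes no reference to tables. Its proof is in Appendix A.

**Lemma 7.** *Let $h\ge2$ be an integer and $(\Omega,\mu)$ a finite measure space. Suppose $u_i:\Omega\to[0,1]$ and $v_j:\Omega\to[-1,1]$ satisfy $\int u_i\,d\mu=1$ and $\int v_j^2\,d\mu\le2h$. Then the matrix $G_{ij}=\int u_iv_j\,d\mu$ lies in $20\,\mathcal M_{2h}$.*

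*Proof of Lemma 5.* Adding $\varepsilon$ to every entry of a table preserves its overlap. The network converges to the original one as $\varepsilon\to0$, because terms with $A=B=0$ remain zero and the other terms are continuous. Since $\mathcal S_k$ is closed, we may assume that all entries are positive.

Take $h=\lfloor k/2\rfloor$, so that $k-1\le2h\le k$. Lemmas 6 and 7 give $\tau=G-G^\top$ with $G\in20\,\mathcal M_k$. By (4), $\tau\in40\,\mathcal S_k$. ∎

This completes the proof of Theorem 3. In Lemma 6 we have $\int u_i^2\,d\mu\le1$, so the same limiting argument also gives the following bound.

**Corollary 8.** *For $k\ge4$, every $\tau\in\mathcal E_k$ satisfies $\gamma_2(\tau)\le2\sqrt{k-1}$.*

### 4.4 Slates versus Rankings

We can now measure how far networks of studies are from ranked-choice elections. The proof is in Appendix B.

**Theorem 9.** *For $4\le k\le n$, the following hold with absolute implied constants.*

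1. *$\sup\{\lambda:\lambda\,\mathcal C\subseteq\mathcal E_k\}=\Theta(\sqrt{k/n})$. Moreover, there is a tournament such that every $\tau\in\mathcal E_k$ has $\tau_{ij}\le4\sqrt{k/n}$ on some arc $i\to j$.*
2. *$\inf\{\lambda>0:\mathcal E_k\subseteq\lambda\,\mathcal L\}=\Theta(\sqrt k)$. In particular, $\mathcal E_k\subseteq8\sqrt k\,\mathcal L$.*
3. *$\sup\{\lambda:\lambda\,\mathcal L\subseteq\mathcal E_k\}=\Theta(\log k/\log n)$. Moreover, every $\tau\in\mathcal E_k$ has $\min_{i<j}\tau_{ij}=O(\log k/\log n)$.*

By part 2, rankings emulate studies up to a constant factor only when $k$ is bounded. By part 3, studies emulate rankings up to a constant factor only when $k$ grows like a power of $n$. So as $n$ grows, no level of overlap makes the two sets agree, even up to constants.

## 5. Discussion

When each study adjusts for its own covariate distribution, there is no single notion of consistency for omitted label contexts. There is one for each level of overlap, and slate ballots describe it up to constants for every $k\ge4$. The relevant overlap is the one measured inside the studies. Section 4.2 shows that perfect randomization in the full population is no substitute for it.

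For practice, Corollary 8 is a valid consistency check that uses only the reported effects and a bound on the propensity scores. The norm $\gamma_2$ is computed by a semidefinite program. Unreported effects can be left as variables in that program, which yields bounds on missing studies.

This check is not complete. Suppose every study reports $\tau_{ij}=1/4$ for $i<j$. This network has $\gamma_2=O(\log n)$, by the digit decomposition in Appendix B with $h=2$. It therefore passes the check with $k=O(\log^2n)$. Yet Theorem 9 shows that it requires $k\ge n^{\Omega(1)}$. Large effects that agree perfectly with one ordering of many labels are thus themselves evidence of poor overlap.

We have not optimized the constants $1/15$ and $40$. An exact description of $\mathcal E_k$, like the one Theorem 1 gives under positivity alone, remains open.

## Appendix A. Proof of Lemma 7

Let $\mathcal M_h^\pm$ be the convex hull of the matrices
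$$\big(\sigma_i\,w_{\varphi(i)}(j)\big)_{i,j},\qquad\varphi:[n]\to[h],\quad\sigma_i\in[-1,1],\quad w_c(j)\in[-1,1].$$
This set is compact. By convexity we may take all $\sigma_i=\pm1$, so $\mathcal M_h^\pm\subseteq\mathcal M_{2h}$. The set is also closed under entrywise multiplication by rank-one sign matrices. Grothendieck's inequality therefore gives, for every matrix $N$,
$$W\in\mathcal M_h^\pm\quad\Longrightarrow\quad N\circ W\in K_G\,\gamma_2(N)\,\mathcal M_h^\pm.\tag{5}$$

We will build a random element of $\mathcal M_h^\pm$ whose mean is $G$ times an entrywise distortion, and then remove the distortion with (5). Sampling shared points beneath a density is borrowed from message compression (Braverman and Rao, 2011; Li and El Gamal, 2018). Undoing a distortion through its power series follows Krivine (1979).

**The random matrix.** Draw a Poisson process on $\Omega\times[0,1]$ with intensity $\frac14\,\mu\otimes\mathrm{Leb}$. It has finitely many points almost surely. Independently give each point a uniform color in $[h]$ and a uniform sign.

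Let $U_i=\{(z,y):y\le u_i(z)\}$. If $U_i$ contains exactly one point, let $\varphi(i)$ be its color and $\sigma_i$ its sign. Otherwise set $\varphi(i)=1$ and $\sigma_i=0$. Put $\theta_j=\arcsin v_j$ and
$$w_c(j)=\sin\Big(\sum_{(z,y)\text{ of color }c}\mathrm{sign}(z,y)\,\theta_j(z)\Big).$$
The matrix $W_{ij}=\mathbb E[\sigma_iw_{\varphi(i)}(j)]$ belongs to $\mathcal M_h^\pm$.

**Its mean.** The set $U_i$ contains exactly one point with probability $\frac14e^{-1/4}$. Condition on this event. The first coordinate $z$ of that point has law $u_i\,d\mu$, and the process outside $U_i$ is independent of the point. Let $\Theta$ be the signed sum of $\theta_j$ over the points outside $U_i$ with color $\varphi(i)$. Then
$$\sigma_iw_{\varphi(i)}(j)=\sigma_i\sin\big(\sigma_i\theta_j(z)+\Theta\big)=v_j(z)\cos\Theta+\sigma_i\cos\theta_j(z)\sin\Theta .$$
The last term has mean zero, and $\Theta$ is independent of $z$.

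The first coordinates of the points contributing to $\Theta$ form a Poisson process with intensity $(1-u_i)\mu/(4h)$. Campbell's formula for the characteristic function of a Poisson sum (Kingman, 1993) gives $\mathbb E\cos\Theta=e^{-D_{ij}}$, where
$$D_{ij}=\frac1{4h}\int(1-u_i)\,g_j\,d\mu,\qquad g_j=1-\cos\theta_j=1-\sqrt{1-v_j^2}.$$
Consequently,
$$W_{ij}=\tfrac14e^{-1/4}\,e^{-D_{ij}}\,G_{ij}.\tag{6}$$

**Removing the distortion.** Since $0\le g_j\le v_j^2\le1$, both $\int g_j\,d\mu$ and $\int g_j^2\,d\mu$ are at most $2h$. Also $\int u_i^2\,d\mu\le1$. Writing $4hD_{ij}=\int g_j\,d\mu-\int u_ig_j\,d\mu$, we obtain
$$\gamma_2(D)\le\frac{2h+\sqrt{2h}}{4h}\le\frac34,$$
because $h\ge2$. Let $N_{ij}=e^{D_{ij}}$. Expanding the exponential and using submultiplicativity gives $\gamma_2(N)\le e^{3/4}$. By (5) and (6),
$$G=4e^{1/4}\,N\circ W\in4eK_G\,\mathcal M_h^\pm\subseteq20\,\mathcal M_{2h}.\qquad∎$$

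## Appendix B. Proof of Theorem 9

Put $h=\lfloor k/2\rfloor\ge2$. By (4), every network in $\mathcal M_h^\pm$ lies in $\mathcal S_k$.

For bounded $k$, the arguments below are close to known ones. Charikar, Makarychev and Makarychev (2007) compare rankings with the cut norm up to a logarithmic factor. The Hilbert matrix was used as a test matrix by Kwapień and Pełczyński (1970) and by Srinivasan and Yehudayoff (2023). Here we also need the dependence on $k$.

**Part 1.** Divide the labels into $h$ groups $I_1,\dots,I_h$ of size at most $m=\lceil n/h\rceil\le4n/k$. Given any matrix $Z$, choose independent uniform signs $\sigma_i$, and set $w_c(j)=\operatorname{sgn}\sum_{i\in I_c}\sigma_iZ_{ij}$. Khintchine's inequality states that $\mathbb E|\sum_i\sigma_iz_i|\ge\|z\|_2/\sqrt2$ (Szarek, 1976). Together with Cauchy–Schwarz, it gives
$$\max_{G\in\mathcal M_h^\pm}\langle Z,G\rangle\ge\sum_{c,j}\mathbb E\Big|\sum_{i\in I_c}\sigma_iZ_{ij}\Big|\ge\frac1{\sqrt{2m}}\sum_{i,j}|Z_{ij}|.$$
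By the separating hyperplane theorem, $\mathcal M_h^\pm$ contains every matrix whose entries have absolute value at most $1/\sqrt{2m}$. Theorem 3 now gives $\frac1{15}\sqrt{k/(8n)}\;\mathcal C\subseteq\mathcal E_k$.

For the upper bound, define
$$H_1=(1),\qquad H_{2N}=\begin{pmatrix}H_N&H_N\\-H_N^\top&H_N^\top\end{pmatrix}.$$
By induction, $H_N+H_N^\top=2I$ and $H_NH_N^\top=NI$. So $H_N-I$ is the sign matrix of a tournament, with operator norm $\sqrt{N-1}$. Take a power of two $N$ with $n\le N<2n$, and let $Q$ be the leading $n\times n$ block of $H_N-I$.

Suppose $\tau\in\mathcal E_k$ is at least $\delta$ on every arc of $Q$. Cauchy–Schwarz and Corollary 8 give
$$\delta\,n(n-1)\le\langle Q,\tau\rangle\le\|Q\|_{\mathrm{op}}\;n\,\gamma_2(\tau)\le2n\sqrt{2nk}.$$
Since $n\ge4$, it follows that $\delta\le4\sqrt{k/n}$.

**Part 2.** Let $\tau\in\mathcal E_k$. By Corollary 8, Grothendieck's inequality and skew-symmetry, $\tau/(2K_G\sqrt k)$ is a convex combination of networks
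$$P=\tfrac12(\sigma\rho^\top-\rho\sigma^\top),\qquad\sigma,\rho\in\{\pm1\}^n.$$
Sort the labels by $(\sigma_i,\rho_i)$ into four classes, in the cyclic order $(+,+),(-,+),(-,-),(+,-)$. Then $P$ equals $1$ from each class to the next. It equals $0$ within a class and between opposite classes.

Form a random ranking by listing the classes cyclically from a uniform starting class, in uniformly random order within each class. Its expected network is $P/2$. Hence $\tau\in4K_G\sqrt k\,\mathcal L\subseteq8\sqrt k\,\mathcal L$.

For the lower bound we use the theorem of Alon (2002). It provides an absolute constant $C$ and, for every $k$, a tournament on $[k]$ such that each aggregation of rankings has margin at most $C/\sqrt k$ on some arc. Give each of these $k$ labels its own slate, endorsing the labels that beat it. Assign the remaining labels to slates arbitrarily. The network $S$ of this ballot equals $1$ on every arc of the tournament, and $S/15\in\mathcal E_k$. So $\mathcal E_k\subseteq\lambda\mathcal L$ forces $\lambda\ge\sqrt k/(15C)$.

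**Part 3.** Write $i-1$ in base $h$ with digits $i_1,\dots,i_d$, most significant first, where $d=\lceil\log_hn\rceil=O(\log n/\log k)$. Give each digit string $\omega$ an independent uniform sign $\chi(\omega)$. Then
$$\operatorname{sgn}(j-i)=\sum_{l=1}^d\mathbb E\big[\chi(i_1\cdots i_{l-1})\,\chi(j_1\cdots j_{l-1})\operatorname{sgn}(j_l-i_l)\big].$$
The $l$-th summand lies in $\mathcal M_h^\pm$, with $\varphi(i)=i_l+1$ and $\sigma_i=\chi(i_1\cdots i_{l-1})$. Relabeling and convexity give $\mathcal L\subseteq d\,\mathcal S_k$. Hence $\frac1{15d}\mathcal L\subseteq\mathcal E_k$.

For the upper bound, let $Z_{ij}=1/(j-i)$ for $i\ne j$, and $Z_{ii}=0$. Put $q=2\ln k>2$ and $1/p+1/q=1$. Bañuelos and Kwaśnicki (2019, Theorem 1.1) prove that convolution with the kernel $(1/m)_{m\ne0}$ has norm at most $\pi\cot(\pi/(2q))\le2q$ on $\ell^p(\mathbb Z)$.

Suppose $G\in[-1,1]^{n\times n}$ has identical rows within each class of a partition $I_1,\dots,I_k$. Two applications of Hölder's inequality give
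$$\langle Z,G\rangle\le\sum_c\|Z^\top\mathbf 1_{I_c}\|_1\le2q\,n^{1/q}\sum_c|I_c|^{1/p}\le2q\,n\,k^{1/q}\le7n\ln k.$$
Since $Z$ is skew-symmetric, Theorem 3 and (4) give $\langle Z,\tau\rangle\le280\,n\ln k$ for every $\tau\in\mathcal E_k$. On the other hand, if $\tau_{ij}\ge\delta>0$ for all $i<j$, then
$$\langle Z,\tau\rangle\ge2\delta\sum_{m=1}^{n-1}\frac{n-m}m=2\delta n\sum_{m=2}^n\frac1m\ge2\delta n\ln\frac{n+1}2\ge\delta\,n\ln n.$$
Therefore $\delta\le280\ln k/\ln n$. ∎
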